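# The Limits of Uniform Assignments in First-Order MPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform assignment reduction simplifies a first-order MPE (Most Probable Explanation) task by merging random variables, and it chooses them without reading the potential tables. This paper asks how many variables must survive a merging that is valid for all tables. We consider models without constraints or evidence, over a domain of size $n$. Suppose that the single occurrence rule and conditioning on unary atoms bring a model down to two logical variables per parfactor. Then the $\Theta(n^d)$ variables left by arity reduction can be merged into $O(\log^d n)$. For the example that motivated uniform assignments, we determine the optimum exactly. If the two predicates of that example are replaced by one predicate with a suitable fixed range, the optimum rises to $n^{\Omega(1)}$. Finally, for every $\varepsilon>0$ we construct a fixed Boolean parfactor in which, for all large $n$, at least $V^{1-\varepsilon}$ of the $V$ random variables must survive. The lower bounds need no complexity assumption.

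## 1 Introduction

Relational models describe very large factor networks with a few first-order templates, and lifted inference tries to exploit this regularity. For the MPE query, Apsel and Brafman [1] proposed to do so in a preprocessing step. Their *uniform assignment reduction* (UAR) finds sets of random variables that agree in some optimal solution, and keeps one variable per set. The sets are found symbolically, so they are valid whatever the tables contain.

The idea was developed by Sarkhel et al. [17], by Mittal et al. [13], whose *single occurrence* rule dispenses with the choice of a fusion sequence, and by Sharma et al. [18] for marginal MAP. These structural rules remove entire logical variables. They do not simplify the Friends & Smokers model, although MPE is tractable for all two-variable models [15]. Symmetry-based methods [4] merge more, but they preserve the optimum of a relaxation. On the negative side, Jaeger [10] and Beame et al. [3] proved hardness results for marginal inference and counting, whose consequences for running time rest on complexity assumptions. To our knowledge, the power of uniform assignments over *arbitrary* sets of random variables has not been determined.

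In this paper we bound that power from both sides. We first show that variables which UAR leaves untouched can often be merged. For a class of constraint-free models that contains the two-variable ones, $n$ can be replaced by $O(\log n)$ in the number of remaining variables. On Friends & Smokers, and on the motivating example of [1], we find the exact optimum.

Our main contribution is an unconditional limit on all such methods. We give a fixed Boolean parfactor for which, on large domains, no merging that is valid for all tables reduces $V$ variables to fewer than $V^{1-\varepsilon}$. For any prescribed $D$, the parfactor can be chosen so that this remains true when the method may inspect the tables in order to choose among $V^D$ mergings.

The proofs draw on earlier ideas. The upper bound uses the partitions of Jones and Carlsson [11], who introduced them for demand splitting. The lower bounds use randomness extractors [2; 12], the technique of reducing correlations by conditioning [14; 16], and an encoding of computations in the manner of [3; 10]. Non-malleable extractors were used to make graphs resist relabeling by Goldreich and Wigderson [9].

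We begin with background and a walk-through. Formal definitions, the improved reduction and the lower bounds follow. The longer proofs are given in full in the Appendix.

## 2 Background

### 2.1 Model Representation

Each predicate has a finite range. An *atom* is a predicate applied to distinct logical variables, and all logical variables range over $[n]=\{0,\dots,n-1\}$. A *parfactor* $\phi:\alpha_1,\dots,\alpha_t$ consists of a list of atoms and a nonnegative table indexed by their values. Every substitution of domain elements, equal or not, gives a ground factor. An MPE is an assignment to the ground atoms that maximizes the product of all ground factors. **Our models have no constraints, constants or evidence.**

A *skeleton* $S$ is a model whose table entries are left unspecified. The ranges are part of the skeleton. We write $V_S(n)$ for its number of ground atoms.

We often specify a positive table as $2^{-\psi}$ and call $\psi$ its *penalty*. An MPE then minimizes the sum of the penalties over all groundings.

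### 2.2 Binding Classes and Arity Reduction

Give different parfactors different logical variables, and join each variable to the predicate positions it occupies. The connected components are the *binding classes*. Permuting the domain separately in each class preserves the weight of an assignment.

A class is *single occurrence* if no parfactor contains two of its variables. Some MPE is independent of all arguments in such classes [13], so these positions can be removed. The *residual arity* $d$ is the largest number of positions then left in a predicate. Arity reduction thus leaves $\Theta(n^d)$ random variables.

### 2.3 Generating Partitions

A partition of $[n]$ into groups is *$r$-generating* if, for all nonnegative integers $n_1+\dots+n_r=n$, the groups can be combined into $r$ sets of sizes $n_1,\dots,n_r$.

**Fact 1** (Jones and Carlsson [11]). *The least number of groups in an $r$-generating partition is $L_r(n)$, where*
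$$L_r(0)=0,\qquad L_r(n)=1+L_r(n-\lceil n/r\rceil).$$
*It is attained by repeatedly splitting off a $1/r$ fraction of the remaining elements, rounded up.*

In particular, $L_r(n)\le 1+r\ln n$ and $L_2(n)=\lceil\log_2(n+1)\rceil$.

## 3 Walk-through: Merging Beyond Arity Reduction

### 3.1 Motivation

The motivating example of [1] is
$$\phi: friends(Y,X),\ friends(Z,X),\ knows(Y,Z). \tag{1}$$
UAR removes $X$, leaving $n$ atoms $friends'(y)$ and $n^2$ atoms $knows(y,z)$.

Suppose the predicates are Boolean and $n=7$. Split the domain into groups of sizes 4, 2 and 1. However many atoms $friends'(y)$ are true in an MPE, we can rename the people so that these atoms fill a union of groups. The best value of $knows(y,z)$ then depends only on the groups of $y$ and $z$. Hence 12 variables suffice for every table. For a million people, 420 variables suffice, whereas UAR leaves more than $10^{12}$. We will see that 420 is optimal.

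### 3.2 A Single Predicate

Now identify the two predicates of (1). After renaming variables, we get
$$\phi: p(X,Y),\ p(Y,Z),\ p(X,Z). \tag{2}$$
With a large enough range, the table can force every MPE to contain a copy of any chosen graph from an efficiently computable family on part of the domain. A valid merging must accommodate all of these graphs.

One graph proves nothing, since its edges can all be merged. Many distinct graphs do not suffice either: in Section 3.1, $n+1$ different solutions share logarithmically many groups. The difficulty is that every solution may be relabeled separately. We therefore need graphs that overlap very little *under all relabelings*.

### 3.3 Higher Arity

To approach the trivial upper bound $V$, we need a stronger family. It consists of many relations on $k$-tuples, each of size nearly $n^k$. For some constant $T$, any $T$ of them must have only $n^{\varepsilon k}$ tuples in common, however they are relabeled. Constructing this family is the core of the paper.

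## 4 Formal Definitions

### 4.1 Tyings

A *tying* of $S$ at domain size $n$ is a partition of the ground atoms into *batches*. An assignment *respects* the tying if it is constant on each batch. The tying is *sound* if, for every choice of tables, some MPE respects it. Let $u_S(n)$ be the least number of batches in a sound tying.

Batches may have any shape, and we do not limit the time spent finding them. The guarantee of UAR is precisely that its arity reductions form a sound tying.

More generally, a list of tyings is *sound* if, for every choice of tables, some MPE respects some tying in the list.

### 4.2 Reducible Skeletons

A skeleton is *reducible* if a sequence of the following operations leaves at most two logical variables in each parfactor:

- **Removal:** delete the variables and positions of a single occurrence class.
- **Conditioning:** delete a predicate of arity at most one, with all its atoms.

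Binding classes are recomputed after each operation. This is a symbolic version of the interplay between UAR and recursive conditioning in [1, Section 6].

**Example 4.1.** Skeleton (1) is reducible by one removal. The skeleton
$$\phi: a(X_1),\dots,a(X_d),\ b(X_1,\dots,X_d),\qquad d\ge2, \tag{3}$$
has no single occurrence class. After conditioning on $a$, all its variables can be removed, so it is reducible too.

## 5 A Logarithmic Reduction

### 5.1 Reducible Models

**Proposition 1.** *If $S$ is reducible and has residual arity $d$, then $u_S(n)=O(\log^d n)$, with a constant depending on $S$.*

The induction needs a more general kind of model. In a *colored instance* of $S$, each binding class has its own finite ordered domain, divided into intervals called *colors*. Tables may also depend on the colors of the substituted elements.

An assignment is *$K$-stepped* if each domain can be divided into at most $K$ intervals, called *steps*, so that the value of a ground atom is determined by its predicate, the steps of its arguments, and the order relations ($<,=,>$) among arguments in the same step. This property survives subdivision of the steps.

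**Lemma 1.** *For every reducible $S$ and every $\chi$ there is a $K$ such that every colored instance with at most $\chi$ colors per domain has a $K$-stepped MPE.*

*Proof.* Extend the sequence of operations by further conditioning, so that only binary predicates remain at its end. We use induction on its length, for all ranges and all $\chi$ at once.

*Base case.* All atoms in a ground factor have the same set of arguments $\{x,y\}$, possibly a singleton. The task splits into one independent problem for each such set. A bijection between two sets that preserves colors and order identifies their problems. Using the same maximizer for both gives a $\chi$-stepped MPE.

*Removal.* Each predicate has at most one position in the removed class. Take an MPE and fix all atoms with no such position. Up to a constant, the weight is a product of independent terms, one for each element $x$ of that class's domain. As a function of the atoms indexed by $x$, the term depends only on the color of $x$. We may therefore use the same maximizer for all elements of a color.

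Such assignments are those of a colored instance of the smaller skeleton. Each affected predicate now takes a vector of values, one per color. Each affected table becomes a product over the colors, with their sizes as exponents. Apply the induction hypothesis, and use the colors as the steps of the removed class.

*Conditioning.* Take an MPE. A nullary predicate is fixed to its value there. For a unary predicate, permute the domain within each color so that its level sets within that color are intervals, and make these the new colors. In both cases the predicate is absorbed into the tables.

Its binding class may now split. Give each piece a copy of the colored domain and apply the induction hypothesis. Then identify the copies again, and take the common refinement of their steps and the new colors. The number of steps is bounded independently of the tables and domain sizes. □

*Proof of Proposition 1.* Shrink the domain of every single occurrence class to one element, exponentiating the tables accordingly. Lemma 1 gives a $K$-stepped MPE, with $K$ independent of the tables. Copying it along the shrunken classes gives an MPE of the original model.

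Fix a $K$-generating partition of $[n]$ into $L_K(n)$ groups, each an interval. In every remaining class, permute the domain so that each step becomes a union of groups, preserving the order within each step. The result is still an MPE.

The value of an atom is now determined by its predicate, the groups of its residual arguments, and the order relations among those arguments that share a group. Tie atoms that agree in these data. This tying does not depend on the tables, and it has $O(L_K(n)^d)$ batches. □

### 5.2 Complexity Analysis

For a fixed skeleton, the merged model can be built in time polynomial in $\log n$. Classify the groundings of each parfactor by the groups of its residual variables and by the order relations within groups. Each class contributes one factor, namely the original table raised to the size of the class. This exponent is a product of binomial coefficients and a power of $n$, and is stored in binary. As with UAR, the result can be handed to any MPE engine.

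### 5.3 Exact Optima

The Friends & Smokers skeleton consists of
$$\phi_1: smokes(X),\ cancer(X),\qquad \phi_2: smokes(X),\ smokes(Y),\ friends(X,Y).$$

**Proposition 2.** *Let all predicates have range $\{1,\dots,r\}$, where $r\ge2$, and put $L=L_r(n)$. Then $u_S(n)$ equals $L^2+L$ for skeleton (1), $L^2+2L$ for Friends & Smokers, and $L^d+L$ for skeleton (3).*

*Proof.* Consider (3). Each ground atom of $b$ occurs in one ground factor, so its optimal value can be chosen as a function of $a(x_1),\dots,a(x_d)$. Rename the domain so that $a$ is constant on the groups of a fixed $r$-generating partition with $L$ groups. This gives the upper bound.

For the lower bound, fix a sound tying. No batch contains atoms of two predicates, because tables can force the predicates to take different constant values. For an index $i\le d$ and counts $n_1+\dots+n_r=n$, use the penalty
$$\mathbf 1[b(X_1,\dots,X_d)\ne a(X_i)]+\sum_{c=1}^r\big(n\mathbf 1[a(X_1)=c]-n_c\big)\big(n\mathbf 1[a(X_2)=c]-n_c\big).$$
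Over all groundings, the second term sums to $n^d\sum_c(|a^{-1}(c)|-n_c)^2$. Hence in every MPE, $a$ has the prescribed counts and $b(x_1,\dots,x_d)=a(x_i)$. For each index and each list of counts, choose an MPE that respects the tying.

Write $x\sim_i y$ if $a(x)=a(y)$ in all the MPEs chosen for index $i$. The classes of $\sim_i$ form an $r$-generating partition, so there are at least $L$ of them. If $b(x_1,\dots,x_d)$ is tied to $b(y_1,\dots,y_d)$, then $x_i\sim_i y_i$ for every $i$. Thus $b$ needs $L^d$ batches. If $a(x)$ is tied to $a(y)$, then $x\sim_1y$, so $a$ needs $L$ more.

For (1), the upper bound follows after removing $X$. For the lower bound, let $friends(Y,X)$, $friends(Z,X)$ and $knows(Y,Z)$ play the roles of $a(X_1)$, $a(X_2)$ and $b(X_1,X_2)$. The second penalty term is a sum of squares for each value of $X$, and the first forces $friends$ to be independent of $X$.

For Friends & Smokers, apply the argument to $smokes$ and $friends$. The predicate $cancer$ adds exactly $L$ batches: it can always be chosen as a function of $smokes$, and it can be forced to equal it. □

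## 6 Models That Resist Merging

**Proposition 3.** *There are a finite range for $p$ and a constant $c>0$ such that skeleton (2) has $u_S(n)\ge n^c$ for all large $n$.*

*Proof outline.* The full proof is in Appendices A and B. We construct $n^{\Omega(1)}$ graphs, each of which some table forces into every MPE. Under all relabelings, their pairwise overlaps are so small that each graph has an edge lying in none of the others. These edges belong to different batches. □

**Proposition 4.** *For every $0<\varepsilon<1$ and every integer $D\ge0$ there is a skeleton $S$, consisting of one parfactor over Boolean predicates, with the following property for all large $n$. Every sound list of at most $V_S(n)^D$ tyings contains a tying with at least $V_S(n)^{1-\varepsilon}$ batches. In particular,*
$$u_S(n)\ge V_S(n)^{1-\varepsilon}.$$

*Proof outline.* The full proof is in Appendices A–C. We define dense $k$-ary relations by many short hash conditions, each involving a few coordinates. If there are few batches, then one large batch lies inside relabeled copies of $T$ of these relations.

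Take a random tuple from that batch and reveal a small random set of its coordinates. For a constant fraction of the hash conditions, the inputs are now nearly independent and still unpredictable. Such inputs are very unlikely to satisfy $T$ different conditions. Yet every tuple in the batch satisfies them all. □

Both lower bounds use only strictly positive tables. The skeleton is fixed, while the tables that witness the bound depend on $n$.

## 7 Conclusion

We studied uniform assignments over arbitrary sets of random variables. On reducible skeletons they go exponentially further than arity reduction, and on two standard examples we found their exact limit. In general they cannot guarantee a reduction from $V$ to $V^{1-\varepsilon}$ variables for any fixed $\varepsilon>0$.

These bounds concern exact merging, and are not lower bounds on the running time of other algorithms. The arity in Proposition 4 grows as $\varepsilon$ decreases. It remains open whether $n^{2-o(1)}$ batches can be necessary for a fixed skeleton with binary predicates.

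## Appendix A – Forcing a Relation into Every MPE

A *specification* is a finite set of universal first-order sentences with equality. It may use relations, unary functions and constant symbols, and it has distinguished binary relations $<$ and $Succ$. A *standard model* is a model on $[n]$ in which these two have their usual meanings. Specifications serve only as a tool for designing tables.

**Lemma 2.** *Let the relations of a specification have arity at most $A$, where $A\ge2$. There is a one-parfactor Boolean skeleton, with arities at most $A$, that has the following property. Whenever a standard model exists for given $n$ and given values of the constants, some positive table forces every MPE to contain the relations of such a model, up to a permutation of $[n]$.*

*If $A=2$ and each sentence has at most three variables, the same holds for skeleton (2) with a suitable range. Each binary relation is then one bit of $p$.*

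*Proof.* We rewrite the specification in four steps.

1. Add the axioms of a strict linear order. Add a function $s$ with $x<y\to x<s(x)\le y$, and the sentence $Succ(x,y)\leftrightarrow(x<y\wedge y=s(x))$. Replace each constant $c$ by a function satisfying $c(x)=c(y)$. Add a relation $U_c$ with $U_c(x)\leftrightarrow x<c(x)$, and require $|U_c|$ to equal the prescribed value $\bar c$.
2. Replace equality by a transitive relation $e$, required to have exactly one true entry in each row and each column. It is the graph of an idempotent permutation, hence of the identity.
3. Replace each function $f$ by a relation $F$, required to have exactly one true entry in each row. Replace an atom $R(f(t),t')$ by $R'(t,t')$, where the new relation satisfies $F(x,z)\to(R'(x,y)\leftrightarrow R(z,y))$. Treat other positions and arities alike, until no function is left.
4. Replace $R(x,x)$ by $R'(x)$, where $e(x,y)\to(R'(x)\leftrightarrow R(x,y))$. Treat other repeated variables alike.

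Take one parfactor with sufficiently many variables and all atoms over them. Its penalty is the sum of the violation indicators of the sentences and the terms
$$(nF(X,Y)-1)(nF(X,Z)-1),\qquad (n\,e(X,Z)-1)(n\,e(Y,Z)-1),$$
$$(nU_c(X)-\bar c)(nU_c(Y)-\bar c).$$
There is one term for each row requirement (including that of $e$), for the column requirement, and for each size requirement. Summed over the groundings, each term is nonnegative and vanishes exactly when its requirement holds. A total of zero is attainable, so every MPE meets all requirements.

For the second statement, note that the rewriting stays within three variables. Let $p(x,y)$ carry bits $R,\bar R$ for each binary relation, and bits $U^1,U^2$ for each unary relation. Add violation indicators for
$$e(X,Z)\to \bar R(X,Y)=R(Y,Z),\qquad U^1(X,Y)=U^1(X,Z),\qquad U^2(X,Y)=U^1(Y,Z).$$
Write each size term as $(nU_c^2(X,Y)-\bar c)(nU_c^2(X,Z)-\bar c)$, which always sums to a sum of squares.

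The transitivity, row and column requirements use only the three atoms of (2). At total penalty zero, $e$ is therefore equality. It follows that $\bar R(x,y)=R(y,x)$, and that $U^1(x,y)=U(x)$ and $U^2(x,y)=U(y)$ for some $U$. The three atoms then reveal every atom over $X,Y,Z$, so the table can evaluate every sentence. □

From now on $m=2^\ell$, and we identify $[m]$ with $\{0,1\}^\ell$. Permutations act on tuples coordinatewise. A skeleton with a designated predicate or bit $E$ *realizes* $R\subseteq[m]^k$ if, under some positive table, in every MPE the true set of $E$ is $\pi(R)$ for some permutation $\pi$ of $[n]$.

**Lemma 3.** *Fix $k$ and $k'$. Let $R_c\subseteq[m]^k$, for $c\in[m]^{k'}$, be relations such that $x\in R_c$ is decidable from $(x,c)$ in time polynomial in $\ell$.*

*(a) A fixed one-parfactor Boolean skeleton with arities at most $k+2$ realizes every $R_c$, for all large $\ell$ and all $n>m$.*

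*(b) If $k=2$, there is a constant $\omega$ such that skeleton (2), with a fixed range, realizes every $R_c$ for all large $\ell$ and all $n>(m+1)^\omega$.*

*Proof.* (a) Use constants for $0,\ell,m$ and the entries of $c$. Binary notation is defined by $\neg Bit(0,i)$, $Carry(x,0)$, and
$$Succ(i,j)\to\big(Carry(x,j)\leftrightarrow Carry(x,i)\wedge Bit(x,i)\big),$$
$$Succ(x,y)\to\big(Bit(y,i)\leftrightarrow Bit(x,i)\oplus Carry(x,i)\big).$$

Take a deterministic one-tape machine that decides $x\in R_c$, with its inputs on parallel tracks. Assume that it never moves left of cell 0, and that it ends on cell 0 and stays there. For large $\ell$ it takes fewer than $m$ steps.

A cell's *label* records its symbol and, if the head is present, the state. For each label $\tau$, introduce $Q_\tau(x_1,\dots,x_k,t,i)$, meaning that cell $i$ has label $\tau$ at time $t$. Universal sentences express the following:

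- Each cell has exactly one label at each time.
- The labels at time 0 give the initial configuration. They are determined by the tests $i=0$ and $i<\ell$, and by $Bit(x_j,i)$ and $Bit(c_j,i)$.
- Cells $i\ge m$ stay blank. The next label of any other cell follows from its own label and those of its neighbors, with a separate rule for cell 0.
- $E(x_1,\dots,x_k)$ holds exactly when all $x_j<m$ and cell 0 has an accepting label at time $m$.

A standard model exists, and in every standard model $E=R_c$. Apply Lemma 2.

(b) The preceding specification has no functions, arities at most 4, and at most $\omega$ variables per sentence, for some $\omega\ge4$. We simulate it on the domain $[m+1]$.

Add a constant $N=(m+1)^\omega$ and functions $g_1,\dots,g_\omega$. Two-variable sentences say that $(g_1,\dots,g_\omega)$ maps $[N]$ injectively into $[m+1]^\omega$. It is then a bijection. Replace the variables of each original sentence by $g_1(y),\dots,g_\omega(y)$, under the premise $y<N$.

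Replace each occurrence of $Q_\tau(t_1,\dots,t_4)$ by a unary atom $Q^*_\tau(f(y))$. Here $f$ is a new function, required for $y<N$ to satisfy $f(y)<N$ and
$$(g_1,\dots,g_\omega)(f(y))=(t_1,\dots,t_4,0,\dots,0).$$
Finally, add $E(x,y)\to x<m\wedge y<m$. Standard models exist, and all have $E=R_c$. The second part of Lemma 2 applies. □

## Appendix B – Hashing Under Relabelings

Distances are statistical distances, and logarithms are to base 2. A variable has *min-entropy* at least $t$ if each value has probability at most $2^{-t}$. We say that $Y$ is within $\delta$ of uniform *given* $Z$ if $(Y,Z)$ is within $\delta$ of $(Y^*,Z)$, where $Y^*$ is uniform and independent of $Z$. We use three published results.

**Fact 2** (Li [12, Theorem 1.11], specialized and with truncated output). *There is $0<\eta\le1/10$ such that, for large $\ell$ and $\lambda=\lfloor\eta\ell\rfloor$, some polynomial-time function $nm:[m]^2\to\{0,1\}^\lambda$ has the following property. If $A,B$ are independent with min-entropy at least $0.9\ell$, and $f,g:[m]\to[m]$ are functions where $f$ has no fixed point, then $nm(A,B)$ is within $2^{-\eta\ell}$ of uniform given $nm(f(A),g(B))$.*

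**Fact 3** (Barak, Impagliazzo and Wigderson [2]). *For every $\beta>0$ there are a constant $s_0$ and a polynomial-time function $[m]^{s_0}\to[m]$ whose output is within $2^{-\Omega(\ell)}$ of uniform whenever its inputs are independent and each has min-entropy at least $\beta\ell$.*

**Fact 4** (leftover hash lemma with side information, see [7]). *For $2w\le\lambda$ there is a polynomial-time function $Ext:\{0,1\}^\lambda\times\{0,1\}^{4w}\to\{0,1\}^w$ with the following property. Let $Y$ be uniform given $Y'$, let $Z$ have at most $\lambda-2w$ bits, and let $M$ be uniform and independent of $(Y,Y',Z)$. Then $Ext(Y,M)$ is within $\sqrt{(1+\lambda)2^{-w}}$ of uniform given $(Y',Z,M)$.*

For Fact 4, read $Y$ as a polynomial over $\mathbb F_{2^{2w}}$ and $M$ as a pair $(u,v)$, and output $w$ bits of $vY(u)$. Two inputs collide with probability at most $2^{-w}+\lambda2^{-2w}$, and $Y$ can be guessed from $(Y',Z)$ with probability at most $2^{-2w}$.

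Put $a=\lfloor\ell/10\rfloor$. For $\alpha\in\{0,1\}^a$, let $nm_\alpha(A,B)$ be the value of $nm$ after the first $a$ bits of $A$ are overwritten by $\alpha$.

**Lemma 4.** *Let $(A,A')$ be independent of $(B,B')$, with each of the four variables uniform on $[m]$. If $\alpha\ne\alpha'$, then $(nm_\alpha(A,B),nm_{\alpha'}(A',B'))$ is within $2^{1-\eta\ell}$ of uniform.*

*Proof.* Let $\tilde A,\tilde A'$ be the overwritten strings. Each has min-entropy at least $0.9\ell$. We can generate $\tilde A'=f(\tilde A)$ and $B'=g(B)$ using random functions $f,g$ that are independent of $(\tilde A,B)$. The prefixes differ, so $f$ can be chosen to have no fixed points. Averaging Fact 2 over $f,g$ shows that the first output is within $2^{-\eta\ell}$ of uniform given the second. Exchanging their roles shows that the second is within $2^{-\eta\ell}$ of uniform. □

*Proof of Proposition 3.* Put $b=\lfloor(\eta\ell-1)/2\rfloor$ and $M=2^b$, so that $2^{1-\eta\ell}\le M^{-2}$. Let $G_\alpha$ consist of the pairs $(x,y)\in[m]^2$ for which $nm_\alpha(x,y)$ starts with $b$ zeros. By Lemma 4, $|G_\alpha|\ge m^2/(2M)$.

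Let $\alpha\ne\alpha'$, and let $\pi,\pi'$ be permutations of $[n]$. The partial injection that $\pi'^{-1}\pi$ induces on $[m]$ extends to a permutation $\theta$ of $[m]$. Lemma 4, with $A'=\theta A$ and $B'=\theta B$, gives
$$|\pi(G_\alpha)\cap\pi'(G_{\alpha'})|\le 2m^2/M^2.$$

By Lemma 3(b), skeleton (2) realizes all the $G_\alpha$. Take the largest $\ell$ with $(m+1)^\omega<n$, and fix a sound tying. For each of $M/4$ distinct indices $\alpha$, choose an MPE that respects the tying and in which $E$ is a copy of $G_\alpha$.

Each copy shares at most $(M/4-1)\cdot2m^2/M^2<m^2/(2M)$ pairs with the others, so it has a pair of its own. The private pairs of different copies cannot be tied. Hence $u_S(n)\ge M/4=n^{\Omega(1)}$. □

The next lemma handles $T$ relabelings at once. It is essential that $\sigma$ does not depend on $T$. The proof uses alternating extraction [8], in the way familiar from correlation breakers and independence merging [5; 6].

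**Lemma 5.** *For every $0<\beta<1$ there is $\sigma\ge2$ with the following property. For every $T\ge2$ there are $\gamma>0$ and polynomial-time functions $h_\alpha$ on $[m]^\sigma$, indexed by $\alpha\in\{0,1\}^a$, such that the following holds for large $\ell$.*

*Let $X$ have independent coordinates, each of min-entropy at least $\beta\ell$. Let $\alpha_1,\dots,\alpha_T$ be distinct, let $\theta_1,\dots,\theta_T$ be permutations of $[m]$, and let $b\le\gamma\ell$. Then the $b$-bit prefixes of the $T$ strings $h_{\alpha_i}(\theta_iX)$ take any prescribed values with probability at most $2^{1-Tb}$.*

*Proof.* Here "close" means within $2^{-\Omega(\ell)}$, with constants depending only on $\beta$ and $T$. By coupling, Lemma 4 and Fact 4 remain valid up to such errors when their uniform inputs are only close to uniform.

Take $\sigma=4s_0$. Apply Fact 3 to the four blocks of $\theta_iX$, obtaining $A_i,B_i,A_i',B_i'$. Put $P_i=nm_{\alpha_i}(A_i,B_i)$ and $P_i'=nm_{\alpha_i}(A_i',B_i')$. The tuples $P=(P_i)_i$ and $P'=(P_i')_i$ are independent. By Lemma 4, any two entries of one tuple are jointly close to uniform.

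Let $w_j=4^{T-j}\lfloor\lambda/(4^TT^2)\rfloor$. We define messages $M_i^j$ of length $w_j$ in rounds $j=1,\dots,T$. The message $M_i^1$ is a prefix of $P_i$. Then $M_i^{j+1}$ is $Ext(P_i',M_i^j)$ for odd $j$, and $Ext(P_i,M_i^j)$ for even $j$. The last message $M_i^T$ depends only on $\alpha_i$ and $\theta_iX$, and it defines $h$.

Let $Z_j$ consist of all messages of the rounds before $j$. Each round is a function of one tuple and earlier messages, so $P$ and $P'$ remain independent given $Z_j$. We claim that $M_1^j$ is close to uniform given
$$I_j=(Z_j,M_2^j,\dots,M_j^j).$$

This is clear for $j=1$. Assume it for some $j<T$, and let $Y\in\{P,P'\}$ be the tuple used in round $j+1$. Given $Z_j$, the messages of round $j$ are independent of $Y$. Hence $M_1^j$ is close to uniform given $(I_j,Y)$. Put
$$\Lambda=(M_2^{j+1},\dots,M_j^{j+1},Y_{j+1}),$$
which is a function of $(I_j,Y)$. Apart from $Y_{j+1}$, the pair $(I_j,\Lambda)$ has at most $T^2w_1\le\lambda/4$ bits. Also, $Y_1$ is close to uniform given $Y_{j+1}$. By Fact 4, $M_1^{j+1}$ is close to uniform given $(I_j,\Lambda,M_1^j)$.

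Given $(I_j,M_1^j)$, the other messages of round $j$ are independent of $Y$, while $(M_1^{j+1},\Lambda)$ is a function of $Y$. We can therefore condition on those messages too. Since $I_{j+1}$ is a function of $(Z_{j+1},\Lambda)$, the claim follows.

Thus $M_1^T$ is close to uniform given the other $T-1$ outputs. The same argument applies to each index, so the outputs are jointly within $2^{-\gamma'\ell}$ of uniform for some $\gamma'>0$. Choose $\gamma\le\gamma'/T$ small enough that $\gamma\ell\le w_T$. The probability in question is at most $2^{-Tb}+2^{-\gamma'\ell}\le2^{1-Tb}$. □

## Appendix C – Proof of the Main Lower Bound

Lemma 5 assumes independent coordinates, whereas a batch is an arbitrary set of tuples. The next lemma removes that assumption.

**Lemma 6.** *Let $0<\beta<1/5$, and let $k_0,D'$ be positive integers. There are constants $k\ge k_0$ and $T$, and polynomial-time functions $F_\alpha$ on $[m]^k$, indexed by $\alpha\in[m]^{D'k}$ and having at most $\beta k\ell$ output bits, such that the following holds for large $\ell$.*

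*If $\alpha_1,\dots,\alpha_T$ are distinct, $\theta_1,\dots,\theta_T$ are permutations of $[m]$, and each map $x\mapsto F_{\alpha_i}(\theta_ix)$ is constant on $W\subseteq[m]^k$, then $|W|<m^{5\beta k}$.*

*Proof.* Take $\sigma$ from Lemma 5 and put
$$s=\lceil2\sigma/\beta\rceil,\qquad \kappa=\beta2^{-s-2},\qquad C=2^s\beta^{-\sigma-1},\qquad T=\lceil2C/(\kappa\beta)\rceil.$$
Take $\gamma$ and $h$ for this $T$. Choose a prime
$$q\ge\max(k_0,\ s,\ s/\gamma,\ 11D'sT^2/\kappa),$$
and let $k=sq$.

*Construction.* Index the $k$ coordinates by $[s]\times\mathbb F_q$. A *line* is a set $\{(i,u+vi):i\in[s]\}$ with $u,v\in\mathbb F_q$. There are $q^2$ lines. Each coordinate lies on $q$ of them, and two coordinates lie on at most one. Let $\mathcal J$ consist of all $\sigma$-subsets of lines, so that $|\mathcal J|\ge q^2$. Put
$$b=\lfloor\beta k\ell/|\mathcal J|\rfloor\le\gamma\ell.$$

Read $\alpha$ as a polynomial of degree less than $11D'k$ over $\mathbb F_{2^a}$. Assign distinct field elements to the sets $J\in\mathcal J$, and let $\alpha(J)$ be the corresponding value of the polynomial. The string $F_\alpha(x)$ has one block for each $J$, namely the first $b$ bits of $h_{\alpha(J)}(x_J)$.

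Call $J$ *separating* if $\alpha_1(J),\dots,\alpha_T(J)$ are distinct. The fraction of sets that are not separating is at most $11D'kT^2/q^2\le\kappa$.

Suppose that $|W|\ge m^{5\beta k}$, and let $X$ be uniform on $W$. Independently of $X$, form $U$ by including each coordinate independently with probability $\rho$. Below, $H$ is Shannon entropy, $I$ is mutual information, and $\mathbb E$ averages over $U$.

*Step 1: conditioning makes the coordinates of a typical $J$ nearly independent.* Define
$$c_{ij}(\rho)=\mathbb E\,I(X_i;X_j\mid X_{U\setminus\{i,j\}}),\qquad \Gamma(\rho)=\sum_j\mathbb E\,H(X_j\mid X_{U\setminus\{j\}}).$$
Differentiating with respect to each coordinate's inclusion probability gives $\Gamma'=-\sum_{i\ne j}c_{ij}$. Since $0\le\Gamma\le k\ell$, the mean value theorem gives a $\rho\in[\beta,2\beta]$ with $\sum_{i\ne j}c_{ij}\le k\ell/\beta$. Fix this $\rho$.

Order the coordinates, and let $J_{<i}$ be the part of $J$ that precedes $i$. By the chain rule,
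$$\Delta_J:=\mathbb E\Big[\sum_{j\in J}H(X_j\mid X_U)-H(X_J\mid X_U)\Big]=\sum_{\substack{i,j\in J\\ i<j}}\mathbb E\,I(X_i;X_j\mid X_{U\cup J_{<i}}).$$
The set $U\cup J_{<i}$ is distributed as $U$ conditioned on containing $J_{<i}$, an event of probability at least $\beta^\sigma$. Also, $I(X_i;X_j\mid X_U)$ vanishes when $U$ contains $i$ or $j$. Each term on the right is therefore at most $\beta^{-\sigma}c_{ij}$. A pair of coordinates lies in at most $2^s$ members of $\mathcal J$, so
$$\frac1{|\mathcal J|}\sum_J\Delta_J\le\frac{Ck\ell}{|\mathcal J|}\le\frac C\beta(b+1). \tag{4}$$

*Step 2: many coordinates remain unpredictable.* Given $U$ and $X=x$, call $j$ *fresh* if
$$\Pr[X_j=x_j\mid X_U=x_U]\le2^{-\beta\ell}.$$
Values that are not fresh contribute at most $\beta\ell$ to the conditional entropy of $X_j$. Fresh values of total probability $t$ contribute at most $t\log(m/t)\le t\ell+1$. Hence
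$$\mathbb E\,H(X_j\mid X_U)\le\beta\ell+\ell\Pr[j\text{ is fresh}]+1.$$
On the other hand,
$$\sum_j\mathbb E\,H(X_j\mid X_U)\ge H(X)-\ell\,\mathbb E|U|\ge3\beta k\ell.$$
The expected fraction of fresh coordinates is thus at least $2\beta-1/\ell\ge\beta$.

The same holds within a uniformly random line. With probability at least $\beta/2$, that line has at least $\beta s/2\ge\sigma$ fresh coordinates. A uniformly random $J\in\mathcal J$ therefore consists of fresh coordinates with probability at least $\beta2^{-s-1}=2\kappa$.

*Step 3: comparison with independent coordinates.* Let $\mu$ be the distribution of $(J,U,X_U,X_J)$, with $J$ uniform and independent of $(U,X)$. Define $\nu$ in the same way, except that the coordinates of $X_J$ are drawn independently from their conditional distributions given $X_U$. The relative entropy $\mathrm{KL}(\mu\|\nu)$ is the left side of (4).

Let $\mathcal A$ be the event that $J$ is separating, all its coordinates are fresh, and the $J$-blocks of the $T$ maps have the values they take on $W$. The last condition always holds under $\mu$, so $\mu(\mathcal A)\ge2\kappa-\kappa=\kappa$.

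To bound $\nu(\mathcal A)$, fix a separating $J$, together with $U$ and $X_U$. Restricted to fresh values, the distribution of each coordinate has all its masses at most $2^{-\beta\ell}$. By adding mass, we can dominate it by a probability distribution of min-entropy at least $\beta\ell$. Lemma 5 now gives $\nu(\mathcal A)\le2^{1-Tb}$.

Applying the data processing inequality to the indicator of $\mathcal A$, we obtain
$$\frac C\beta(b+1)\ \ge\ \mathrm{KL}(\mu\|\nu)\ \ge\ \mu(\mathcal A)\log\frac1{\nu(\mathcal A)}-1\ \ge\ \kappa(Tb-1)-1.$$
But $\kappa T\ge2C/\beta$, and $b\to\infty$ as $\ell\to\infty$. This is a contradiction for large $\ell$. □

*Proof of Proposition 4.* Apply Lemma 6 with $\beta=\varepsilon/12$, $k_0=\lceil4/\varepsilon\rceil$ and $D'=2D+2$. By Lemma 3(a), one fixed skeleton $S$ realizes all the sets $F_\alpha^{-1}(z)$, with $(\alpha,z)$ as the parameter. It has $V=V_S(n)=O(n^{k+2})$.

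Choose $m=2^\ell$ with $n/2\le m<n$. For each $\alpha$, let $R_\alpha$ be a largest set $F_\alpha^{-1}(z)$. Then $|R_\alpha|\ge m^{(1-\beta)k}$.

Suppose that a sound list has at most $V^D$ tyings, each with at most $m^{(1-6\beta)k}$ batches. For each $\alpha$, some tying in the list is respected by an MPE in which $E$ is a copy $\pi_\alpha(R_\alpha)$. A batch that meets this copy has all its $E$-atoms inside it. We can therefore assign to $\alpha$ a batch with at least $m^{5\beta k}$ atoms of $E$, all lying in $\pi_\alpha(R_\alpha)$.

For large $n$ we have $V\le m^{2k}$, so the list has at most $m^{(2D+1)k}$ batches in total. There are $m^{(2D+2)k}$ indices. Hence $T$ distinct indices $\alpha_1,\dots,\alpha_T$ are assigned the same batch. Let $B$ be the set of argument tuples of its $E$-atoms, and put $W=\pi_{\alpha_1}^{-1}(B)\subseteq[m]^k$.

Extend the partial injection that $\pi_{\alpha_i}^{-1}\pi_{\alpha_1}$ induces on $[m]$ to a permutation $\theta_i$ of $[m]$. Then $\theta_i(W)\subseteq R_{\alpha_i}$, so $F_{\alpha_i}(\theta_ix)$ is constant on $W$. Since $|W|\ge m^{5\beta k}$, this contradicts Lemma 6.

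Some tying in the list therefore has more than $m^{(1-6\beta)k}\ge(n/2)^{(1-\varepsilon/2)k}$ batches. As $k\ge4/\varepsilon$, we have $(1-\varepsilon/2)k>(1-\varepsilon)(k+2)$. The number of batches thus exceeds $V^{1-\varepsilon}$ for all large $n$. □
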